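\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\operatorname{PG}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\PML}{P_{\mathrm{ML}}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title[Random Errors in Projective Geometry and Affine-Invariant Codes]
{The Number of Random Errors Corrected by Binary Projective Geometry and
Affine-Invariant Codes, up to a Subpolynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
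A binary linear code of length $n$ and redundancy $r$ cannot correct more than
about $r$ random errors. We prove that every binary affine-invariant code of
length $n=2^m$ corrects $r\exp(-c(\ln n)^{3/4})$ random errors under
maximum-likelihood decoding, with block error probability at most $1/n$,
whenever this number is at least one. Here $c$ is an absolute constant. The
same holds, with error probability $O((\log n)/n)$, for every binary linear
code on the points of $\PG(d,2^s)$ that is invariant under the projective
linear group. In particular, the type-I LDPC code of the plane $\PG(2,q)$,
$q=2^s$, corrects $q^{\log_2 3-o(1)}$ random errors and this exponent is
optimal, while linear programming decoding fails on every pattern of $q+1$
errors. The results are asymptotic and do not provide an efficient decoder.
\end{abstract}

\maketitle

\section{Introduction}

Codes from finite planes do well in simulations with iterative
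decoding~\cite{KLF}. Smarandache and Wauer~\cite{SW} set out to measure how far
linear programming (LP) decoding of these codes is from maximum-likelihood (ML)
decoding, see also~\cite{SV}. Their pseudo-weight bounds address this question
for a fixed code and vanishing noise. To compare the amounts of noise that the
two decoders tolerate, one has to know how many random errors the code itself
can correct. In this paper we determine that number up to a factor $n^{o(1)}$,
where $n$ is the length. The method applies to all binary projective geometry
codes over fields of even order and to all binary affine-invariant codes.

We work with two classes of binary linear codes. A code of length $n=2^m$, with
coordinates indexed by $\F_n$, is \emph{affine-invariant} if it is preserved by
all maps $x\mapsto ax+b$ with $a\ne0$. Reed--Muller codes, extended primitive
narrow-sense BCH codes and extended Euclidean geometry codes are of this kind.
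A code whose coordinates are the points of $\PG(d,q)$, with $d\ge2$ and
$q=2^s$, is \emph{projective-invariant} if it is preserved by
$\operatorname{PGL}_{d+1}(q)$. This is the case when the parity checks are the
flats of any given dimension. The \emph{redundancy} of a code $\C$ is
$r\defeq n-\dim\C$.

Our main results, Theorems~\ref{th:affine} and~\ref{th:projective}, say that
for a code in either class ML decoding succeeds with high probability on a
binary symmetric channel that makes, on average,
\[
  t= r\exp\big(-c(\ln n)^{3/4}\big)
\]
errors, provided that $t\ge1$. With $r$ errors on average, any decoder succeeds
with probability at most $(2/e)^r$. No assumption on the minimum distance is
needed.

\begin{example}\label{ex:plane}
Let $\C_{\PG(2,q)}$ be the code whose parity checks are the lines of
$\PG(2,q)$, $q=2^s$. It has length $q^2+q+1$, redundancy $3^s+1$ and minimum
distance $q+2$, see~\cite{SW}. It corrects $q/2$ errors in the worst case, and
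we show that it corrects $q^{\log_23-o(1)}$ random errors, where
$\log_23=1.584\ldots$
\end{example}

For rates bounded away from $0$ and $1$, stronger results are known.
Affine-invariant codes achieve the capacity of the erasure channel under bit
decoding~\cite{KKMPSU}, and Reed--Muller codes achieve the capacity of all
binary memoryless symmetric channels~\cite{RP,AS}. Our results concern rates
close to one, for instance $r=n^\alpha$ with $0<\alpha<1$. At high rates, Abbe,
Shpilka and Wigderson~\cite{ASW} showed that Reed--Muller codes of small
redundancy correct roughly $\sqrt r$ random errors. There is also a general
transfer from erasures to errors~\cite{HSS}, whose sharp form is given
in~\cite{Bh}. It passes through the Bhattacharyya parameter, so even for a code
that is optimal for erasures it gives only of the order of $r^2/n$ errors. For
the planes this would be about $q^{1.17}$, and for $r<\sqrt n$ it is void. (For
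BCH codes our bound is not new, since their minimum distance is already large
enough.)

In Section~\ref{sec:background} we fix the notation and introduce the property
of a code on which the proof rests. Section~\ref{sec:results} shows that
transitive codes with this property correct many random errors, treats the two
classes above, and compares the outcome with LP decoding.
Section~\ref{sec:conclusions} lists what remains open.

\section{Background and Definitions}\label{sec:background}

We identify a vector of $\F_2^n$ with its support, and write $o$ also for the
unit vector at a coordinate $o$. A code is \emph{transitive} if its permutation
automorphism group is transitive on the coordinates. A function on $\F_2^n$ is
\emph{$\C$-invariant} if it is constant on the cosets of $\C$. Such a function
of the error pattern can be computed from the received word. Entropy $H$,
mutual information $I$ and divergence $\mathrm{D}(\cdot\|\cdot)$ are measured
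in nats.

Let $\PML(\C,p)$ be the block error probability of ML decoding for a uniformly
chosen codeword, sent over the binary symmetric channel (BSC) with crossover
probability $p\le1/2$. No decoder has a smaller error probability. Since a
receiver can add noise, $\PML(\C,p)$ is non-decreasing in $p$. ML decoding can
be carried out by choosing one error pattern in each of the $2^r$ cosets, and
each pattern has probability at most $(1-p)^n$. Therefore
\begin{equation}\label{eq:converse}
  1-\PML(\C,p)\le 2^re^{-np}.
\end{equation}

It is convenient to measure noise additively. For $\tau\ge0$, let $X_\tau$ be a
random vector in $\F_2^n$ whose entries are independent and equal to $1$ with
probability
\[
  p(\tau)\defeq\tfrac12(1-e^{-2\tau})\le\tau .
\]
The sum of independent copies of $X_\tau$ and $X_{\tau'}$ is distributed as
$X_{\tau+\tau'}$. When a coordinate $o$ has been fixed, $X^\circ_\tau$ denotes
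$X_\tau$ with the entry at $o$ set to zero. The binary entropy of $p$ is at
most $p\ln(e/p)$, which increases with $p$. Evaluating this bound at
$\max\{p(\tau),1/n\}$ gives
\begin{equation}\label{eq:noise}
  H(X_\tau)\le(1+n\tau)\ln(en).
\end{equation}

The following property says that, after any $D$ independent parity checks have
been dropped, most coordinates still lie in no short codeword.

\begin{definition}
For a binary linear code $\C'$, let $\cov_k(\C')$ be the union of the supports
of its words of weight at most $k$. A binary linear code $\C$ of length $n$ is
\emph{$(k,D)$-resilient} if $|\cov_k(\C')|\le n/8$ for every linear code
$\C'\supseteq\C$ with $\dim\C'-\dim\C\le D$.
\end{definition}

We will use two standard inequalities. The first is an entropy form of the
edge-isoperimetric inequality of the cube. A similar argument is used for
locally decodable codes in~\cite{GKST}.

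\begin{lemma}\label{lem:iso}
Let $\mu$ be a probability distribution on a finite vector space over $\F_2$,
and let $B_\mu(a)\defeq\sum_y\sqrt{\mu(y)\mu(y+a)}$. If $a_1,\dots,a_j$ are
linearly independent, then $\sum_iB_\mu(a_i)^2\le3H(\mu)$.
\end{lemma}

\begin{proof}
Extend the $a_i$ to a basis, and let $Y_1,Y_2,\dots$ be the coordinates of a
sample from $\mu$. The binary entropy of $x$ is at least
$2\ln2\cdot\min\{x,1-x\}$. By the chain rule,
\[
  H(\mu)\ge\sum_{i\le j}H\big(Y_i\mid (Y_l)_{l\ne i}\big)
  \ge\ln2\sum_{i\le j}\sum_y\min\{\mu(y),\mu(y+a_i)\}.
\]
The Cauchy--Schwarz inequality gives
$B_\mu(a)^2\le2\sum_y\min\{\mu(y),\mu(y+a)\}$, and $2/\ln2<3$.
\end{proof}

\begin{lemma}[Bonami's inequality, {\cite[Theorem~9.21]{OD}}]\label{lem:bonami}
Let $Q$ be a real multilinear polynomial of degree at most $u$ in independent
uniform signs. For every even $M\ge2$ we have
$\E Q^M\le(M-1)^{uM/2}(\E Q^2)^{M/2}$.
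\end{lemma}

\section{Bounds on the Number of Correctable Random Errors}\label{sec:results}

The plan is as follows. We first show that a noisy syndrome determines a small
subspace that is likely to contain a given summand. For a resilient code this
yields a weak test for an error at one coordinate. The test still detects the
error when a few prescribed errors are added, but its false alarms are not
protected in this way. We then amplify the test twice. The first amplification
protects both answers, and the second makes both kinds of mistake rare.

\subsection{Locating a Summand in a Small Subspace}

The next lemma holds for every linear map. Its proof selects a noise level at
which the mutual information changes little, a device familiar from
correlation rounding~\cite{RT}.

\begin{lemma}\label{lem:subspace}
Let $\sigma\colon\F_2^n\to V$ be a linear map to a finite vector space over
$\F_2$, and let $h$ be a random element of $V$ with $H(h)\le H_0$. Let
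$\tau>0$, let $L$ be a positive integer, and put
$H_1\defeq(1+2^Ln\tau)\ln(en)$. Then there are a number $\tau'\ge\tau$ and
subspaces $W(z)\subseteq V$, $z\in V$, such that
\[
  \dim W(z)\le204\,H_1e^{32H_0/L}\quad\text{for all }z,
  \qquad
  \Pr\big[h\in W(h+\sigma X_{\tau'})\big]\ge\tfrac78,
\]
where $X_{\tau'}$ is independent of $h$.
\end{lemma}

\begin{proof}
Put $\Lambda\defeq H_0/L$. The numbers
$I_j\defeq I(h;h+\sigma X_{2^j\tau})$ lie in $[0,H_0]$, so
$I_j-I_{j+1}\le\Lambda$ for some $0\le j<L$. Let $Y$ and $Y'$ be copies of
$\sigma X_{2^j\tau}$ with $h,Y,Y'$ independent. Put $Z\defeq h+Y+Y'$ and
$\tau'\defeq2^{j+1}\tau$.

The pair $(Y,Z)$ carries the same information as $(Y,h+Y')$, and $(Y+h,Z)$
carries the same information as $(Y+h,Y')$. Hence
\begin{equation}\label{eq:plateau}
  I(h;Y\mid Z)=I(h;Y+h\mid Z)=I_j-I_{j+1}\le\Lambda .
\end{equation}
Let $\mu_z$ and $\mu'_z$ be the laws of $Y$ and of $Y+h$ given $Z=z$, and let
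$\kappa_{z,a}$ be the law of $Y$ given $Z=z$ and $h=a$. Define
\[
  \theta(z,a)\defeq \mathrm{D}(\kappa_{z,a}\|\mu_z)
   +\mathrm{D}\big(\kappa_{z,a}\|\mu'_z(\cdot+a)\big)\ge0 .
\]
By~\eqref{eq:plateau}, $\E\,\theta(Z,h)\le2\Lambda$. For
$\bar\mu_z\defeq(\mu_z+\mu'_z)/2$, Jensen's inequality with respect to
$\kappa_{z,a}$ gives
\begin{equation}\label{eq:overlap}
  B_{\bar\mu_z}(a)\ge\frac12\sum_y\sqrt{\mu_z(y)\mu'_z(y+a)}
  \ge\frac12e^{-\theta(z,a)/2}.
\end{equation}
We have $Y+h=Z+Y'$, and $(Y',Z)$ has the same law as $(Y,Z)$. Thus $\mu'_z$ is
a translate of $\mu_z$, and $H(\bar\mu_z)\le H(\mu_z)+\ln2$. Moreover,
$\E H(\mu_Z)\le H(Y)\le H_1$ by~\eqref{eq:noise}.

If $z$ has positive probability and $H(\mu_z)\le16H_1$, let $W(z)$ be the span
of all $a$ with $B_{\bar\mu_z}(a)^2\ge\frac14e^{-32\Lambda}$. Otherwise let
$W(z)=0$. By Lemma~\ref{lem:iso},
\[
  \dim W(z)\le12e^{32\Lambda}(16H_1+1)\le204\,H_1e^{32\Lambda}.
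\]
By Markov's inequality, each of the events $\theta(Z,h)>32\Lambda$ and
$H(\mu_Z)>16H_1$ has probability at most $1/16$. Outside these events,
\eqref{eq:overlap} shows that $h\in W(Z)$.
\end{proof}

We now let $h$ be the syndrome of a short error pattern.

\begin{lemma}\label{lem:test}
Let $\C$ be a transitive $(k,D)$-resilient code of length $n$, where $k\ge1$.
Let $0<\tau\le1/4$, and suppose that for some positive integer $L$,
\begin{equation}\label{eq:budget}
  204\,(1+2^Ln\tau)\ln(en)\,n^{32k/L}\le D.
\end{equation}
Then for each coordinate $o$ there is a $\C$-invariant function
$f\colon\F_2^n\to[0,1]$ such that $\E f(X^\circ_\tau)\le1/3$ and
\[
  \E\big[1-f(T+X^\circ_\tau)\big]\le1/3
  \quad\text{for all $T$ with $o\in T$ and $|T|\le k$.}
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the family of sets of size at most $k$ that contain $o$.
We first show that for every distribution of $T$ on $\mathcal T$ there is a
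$\C$-invariant $f\colon\F_2^n\to[0,1]$ with
\begin{equation}\label{eq:game}
  \E f(X_\tau)+\E\big[1-f(T+X_\tau)\big]\le\tfrac14 ,
\end{equation}
where $T$ and $X_\tau$ are independent.

Let $\sigma$ be the quotient map onto $\F_2^n/\C$. Let $\pi$ be a uniformly
random automorphism of $\C$, independent of everything else, and put
$h\defeq\sigma(\pi T)$. There are at most $n^k$ non-empty sets of size at most
$k$, so $H(h)\le k\ln n$. Take $\tau'$ and $W$ from Lemma~\ref{lem:subspace}.
By~\eqref{eq:budget} and resilience, all the sets
$S(z)\defeq\cov_k(\sigma^{-1}W(z))$ have size at most $n/8$. Define
\[
  f(x)\defeq\Pr\big[\pi(o)\in S\big(\sigma(\pi x+X_{\tau'-\tau})\big)\big],
\]
where the probability is over $\pi$ and the fresh noise $X_{\tau'-\tau}$. This
function is $\C$-invariant, because $\pi\C=\C$.

The vector $\pi X_\tau+X_{\tau'-\tau}$ is distributed as $X_{\tau'}$ and is
independent of $(\pi,T)$. Since $\pi(o)$ is uniform, $\E f(X_\tau)\le1/8$. For
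$x=T+X_\tau$, the argument of $S$ is $Z=h+\sigma X_{\tau'}$. With probability
at least $7/8$ we have $h\in W(Z)$, and then $\pi(o)\in\pi T\subseteq S(Z)$.
This proves~\eqref{eq:game}.

The left side of~\eqref{eq:game} is affine in $f$ and in the distribution of
$T$, and both range over compact convex sets. By the minimax theorem, a single
$f$ satisfies~\eqref{eq:game} for every fixed $T\in\mathcal T$. Finally,
conditioning on the entry of $X_\tau$ at $o$ being zero multiplies each of the
two terms by at most $1/(1-\tau)\le4/3$.
\end{proof}

\subsection{Amplification of a Test}

A receiver can add noise of its own, apply a test, and take a majority vote
over the added noise. We show that this makes the error probability very small
if no few prescribed errors can mislead the test. Amplifying a weak bit decoder
is also the strategy of~\cite{AS}, where the votes come from subspace
restrictions of a Reed--Muller code. The moment bound that we need is a form of
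the hypercontractive inequality for global functions of Keevash, Lifshitz, Long
and Minzer~\cite{KLLM}. We include a short proof by their replacement method.

\begin{lemma}\label{lem:moment}
Let the $x_i$ be independent $0$--$1$ variables of mean $p$, and let
$g=\sum_{|S|\le u}c_S\prod_{i\in S}(x_i-p)$. Suppose that
$w_T\defeq\sum_{S\supseteq T}c_S^2p^{|S\setminus T|}\le\gamma^2$ for all $T$,
including $T=\emptyset$. Then for every even $M\ge2$,
\[
  \E g^M\le2^u\big(2M^{3/2}\big)^{uM}\gamma^M .
\]
\end{lemma}

\begin{proof}
Put $\rho\defeq1/(2M)$ and $\xi_i\defeq x_i-p$, and let the $\varepsilon_i$ be
independent uniform signs. We have $\E\xi_i=0$ and $|\E\xi_i^j|\le p$ for
$j\ge2$. So, for real $\alpha$ and $\beta$,
\begin{align*}
  \E(\alpha+\rho\xi_i\beta)^M
  &\le\alpha^M+p\sum_{j=2}^M2^{-j}|\alpha|^{M-j}|\beta|^j\\
  &\le\alpha^M+p\alpha^{M-2}\beta^2+p\beta^M
  \le\E(\alpha+\sqrt p\,\varepsilon_i\beta)^M+p\beta^M .
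\end{align*}
Write $g=G(\rho\xi)$, where
$G(y)\defeq\sum_Sc_S\rho^{-|S|}\prod_{i\in S}y_i$, and let $\partial_T$ denote
differentiation in the variables of $T$. Applying the last inequality to one
variable after another, and then using Lemma~\ref{lem:bonami}, we obtain
\[
  \E g^M\le\sum_Tp^{|T|}\,\E\big[(\partial_TG)(\sqrt p\,\varepsilon)^M\big]
  \le\big(2M^{3/2}\big)^{uM}\sum_Tp^{|T|}w_T^{M/2}.
\]
The last sum is at most $\gamma^{M-2}\sum_Tp^{|T|}w_T$, and
$\sum_Tp^{|T|}w_T=\sum_S2^{|S|}c_S^2p^{|S|}\le2^u\gamma^2$.
\end{proof}

Fix a coordinate $o$ and a number $K\ge2$. For $F\colon\F_2^n\to[0,1]$, let
$\operatorname{Maj}_\nu F$ be the indicator function of the set of all $x$ with
$\E F(x+X^\circ_\nu)\ge1/2$, and put
\[
  R_\tau F\defeq\operatorname{Maj}_{\tau/K-\tau/K^2}
  \big(\operatorname{Maj}_{\tau-\tau/K}F\big).
\]
The operator $R_\tau$ commutes with translations, and so it preserves
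$\C$-invariance. From the definition,
\begin{equation}\label{eq:pair}
  F+F'\ge1\text{ everywhere}\quad\Longrightarrow\quad
  R_\tau F+R_\tau F'\ge1\text{ everywhere}.
\end{equation}

\begin{lemma}\label{lem:amplify}
Let $0<\tau\le1/4$ and $F\colon\F_2^n\to[0,1]$.
\begin{enumerate}
\item[(a)] If $\E F(X^\circ_\tau)\le1/3$, then
$\E\,(R_\tau F)(X^\circ_{\tau/K^2})\le144/K$.
\item[(b)] Let $u\ge1$ be an integer with $K\ge(200u)^{6u}$. If
$\E F(T+X^\circ_\tau)\le1/3$ for all $T$ with $o\notin T$ and $|T|\le u$, then
$\E\,(R_\tau F)(X^\circ_{\tau/K^2})\le K^{-u/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All vectors in this proof vanish at $o$, and we ignore that coordinate. For
$0<\nu\le1/4$ put $p_1\defeq p(\nu)$, $p\defeq p(\nu/K)$ and
$v\defeq p_1(1-p_1)$. Then $v=(1-e^{-4\nu})/4\ge\nu/2$, so $p/v\le2/K$. A
function $G$ with values in $[0,1]$ has an orthogonal expansion
\[
  G(y)=\sum_Sa_S\prod_{i\in S}(y_i-p_1),\qquad
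  \sum_Sa_S^2v^{|S|}=\E G(X^\circ_\nu)^2\le1 .
\]
Averaging each factor over the added noise gives
\begin{equation}\label{eq:smooth}
  \E G(x+X^\circ_{\nu-\nu/K})=\sum_Sc_S\prod_{i\in S}(x_i-p),
  \qquad c_S=e^{-2(\nu-\nu/K)|S|}a_S .
\end{equation}
For $x=X^\circ_{\nu/K}$ the terms on the right are orthogonal. Hence the part
of degree at least $j$ has mean square at most $(2/K)^j$.

Take $\nu=\tau$ and $G=F(T+\cdot)$, where $\E F(T+X^\circ_\tau)\le1/3$. Then
\eqref{eq:smooth} has mean at most $1/3$ and variance at most $2/K$. By
Chebyshev's inequality, $F_1\defeq\operatorname{Maj}_{\tau-\tau/K}F$ satisfies
\begin{equation}\label{eq:first}
  \E F_1(T+X^\circ_{\tau/K})\le72/K .
\end{equation}
Part (a) follows from the case $T=\emptyset$ and Markov's inequality.

For (b), take $\nu=\tau/K$ and $G=F_1$. Let $|T|\le u$. The derivative
$\partial_TG$ is a signed sum of the $2^{|T|}$ functions obtained from $G$ by
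fixing the variables in $T$. The noise vanishes on $T$ with probability at
least $2^{-u}$. So \eqref{eq:first}, applied to the subsets of $T$, shows that
each of these functions has mean square at most $2^u\cdot72/K$. Therefore
\[
  \sum_{S\supseteq T}c_S^2p^{|S\setminus T|}
  \le\sum_{S\supseteq T}a_S^2v^{|S\setminus T|}
  =\E\big[(\partial_TG)(X^\circ_\nu)^2\big]\le\gamma^2,
  \qquad \gamma^2\defeq8^u\cdot\frac{72}{K}.
\]
Write~\eqref{eq:smooth} as $g+g'$, where $g$ is the part of degree at most
$u$. If $(R_\tau F)(x)=1$, then $|g(x)|\ge1/4$ or $|g'(x)|\ge1/4$. For
$x=X^\circ_{\tau/K^2}$, the second event has probability at most $16(2/K)^u$.
By Lemma~\ref{lem:moment} with $M=2u$, the first has probability at most
\[
  4^{2u}\,2^u\,(32u^3)^{u^2}\gamma^{2u}
  =\big(2304\,(256u^3)^u/K\big)^u .
\]
Since $\sqrt K\ge(200u)^{3u}$, both bounds are at most $\frac12K^{-u/2}$.
\end{proof}

\subsection{A Bound for Transitive Codes}

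We can now prove a decoding criterion that involves only linear algebra.

\begin{theorem}\label{th:criterion}
There is an absolute constant $c_0$ with the following property. Let $\C$ be a
transitive binary linear code of length $n\ge2$ that is $(k,D)$-resilient for
$k=\lceil40\sqrt{\ln n}\,\rceil$. Suppose that
$t\defeq D\exp(-c_0(\ln n)^{3/4})\ge1$. Then $\PML(\C,p)\le1/n$ for all
$p\le t/n$.
\end{theorem}

\begin{proof}
Taking $\C'=\F_2^n$ in the definition of resilience shows that $D<n$. So, by
choosing $c_0$ large, we may assume that $n$ exceeds any given constant. By
monotonicity we may take $p=t/n$. Put $\ell\defeq\ln n$ and
\[
  K\defeq\exp(\ell^{3/4}),\qquad L\defeq\lceil\ell^{3/4}\rceil,\qquad
  u\defeq\lceil4\ell^{1/4}\rceil,\qquad u'\defeq2u^2 .
\]
Then $K^{-u/2}\le n^{-2}$ and $K^{-u'/2}\le n^{-4u}$. For large $n$ we also
have $u'+2u+1\le k$ and $K\ge(200u')^{6u'}$.

Define $\tau$ by $p(\tau/K^4)=p$. Since $p\le\exp(-c_0\ell^{3/4})$, we have
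$\tau\le2K^4p\le1/4$ for large $c_0$. As $np=t\ge1$ and
$k\ell/L=O(\ell^{3/4})$, the left side of~\eqref{eq:budget} is at most
$t\exp(O(\ell^{3/4}))$, with an absolute implied constant. Thus
\eqref{eq:budget} holds for large $c_0$. Fix a coordinate $o$, and take $f$
from Lemma~\ref{lem:test}. In the rest of the proof, all sets $T$ avoid $o$.

\emph{First amplification.} Put $\varphi\defeq R_\tau f$ and
$\psi\defeq R_\tau(1-f)$, and let $X\defeq X^\circ_{\tau/K^2}$. By
Lemma~\ref{lem:amplify}(a), $\Pr[\varphi(X)=1]\le144/K$. If $|T|\le2u$, then
the function $x\mapsto1-f(x+T+o)$ satisfies the hypothesis of
Lemma~\ref{lem:amplify}(b) with $u'$ in place of $u$, because $u'+2u+1\le k$.
Hence
\[
  \Pr[\psi(X+T+o)=1]\le n^{-4u}.
\]
There are at most $n^{2u}$ such sets $T$. So the set
\[
  A\defeq\{x\in\F_2^n:\ \varphi(x)=0,\text{ and }
  \psi(x+T+o)=0\text{ whenever }|T|\le2u\}
\]
satisfies $\Pr[X\notin A]\le144/K+n^{-2u}\le1/3$. It is a union of cosets of
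$\C$.

There are no $x,x'\in A$ with $x'=x+T+o$ and $|T|\le2u$. Indeed, this would
give $\varphi(x')=\psi(x')=0$, contrary to~\eqref{eq:pair}. Consequently
\[
  A^+\defeq\{x+T:\ x\in A,\ |T|\le u\}
\]
is disjoint from $A^++o$.

\emph{Second amplification.} Let $F$ be the indicator function of the
complement of $A^+$. It is $\C$-invariant, and $F(x)+F(x+o)\ge1$ for all $x$.
For $|T|\le u$ we have $\E F(T+X)\le\Pr[X\notin A]\le1/3$. By~\eqref{eq:pair}
and Lemma~\ref{lem:amplify}(b), the $\C$-invariant $0$--$1$ function
$\Phi_o\defeq R_{\tau/K^2}F$ satisfies
\[
  \Phi_o(x)+\Phi_o(x+o)\ge1\ \text{ for all }x,
  \qquad
  \Pr\big[\Phi_o(X^\circ_{\tau/K^4})=1\big]\le n^{-2}.
\]

\emph{Decoding.} Let $y$ be the received word. Write the error pattern as
$x+b\,o$, where $b\in\F_2$ and $x$ vanishes at $o$. Then $x$ is distributed as
$X^\circ_{\tau/K^4}$. If $\Phi_o(x)=0$, then $\Phi_o(x+o)=1$, and so
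$\Phi_o(y)=\Phi_o(x+b\,o)=b$. Thus $\Phi_o(y)$ equals the error at $o$, except
with probability at most $n^{-2}$. Using such a function for each of the $n$
coordinates gives a decoder with block error probability at most $1/n$.
\end{proof}

\subsection{Affine-Invariant and Projective Geometry Codes}

To verify resilience we find, among the parity checks, the products of a large
space of functions with a small one that separates points. Such products also
underlie decoding by error-locating pairs~\cite{Pe}. Here the small space has
to separate only $k$ points, however many errors there are.

\begin{lemma}\label{lem:resilient}
Let $\C$ be a binary affine-invariant code of length $n=2^m\ge4$ and redundancy
$r$. If $k\ge1$ and $r\ge2m^k$, then $\C$ is $(k,D)$-resilient for
$D=r/(16(2m)^k)$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the $\F_n$-span of $\C^\perp$ in the space of functions
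$\F_n\to\F_n$. It has dimension $r$. For $A\subseteq\{0,\dots,m-1\}$ write
$x^A\defeq\prod_{j\in A}x^{2^j}$. It is classical~\cite{KLP} that $\mathcal D$
has a basis $\{x^A:A\in\Delta\}$, where the family $\Delta$ is closed under
taking subsets. We recall the reason. Invariance under the maps $x\mapsto ax$
separates the monomials according to their exponents modulo $n-1$, which leaves
only $1$ and $x^{n-1}$ together. The translations form a $2$-group, so they fix
a non-zero element of $\C^\perp$, and hence $1\in\mathcal D$. So $\mathcal D$
is spanned by monomials. Closure under subsets follows from
$(x+1)^A=\sum_{B\subseteq A}x^B$.

At most $m^k\le r/2$ members of $\Delta$ have fewer than $k$ elements. Hence
some set $J$ of size $k$ lies in at least $r/(2m^k)$ members. Put
\[
  U\defeq\operatorname{span}\{x^{A\setminus J}:J\subseteq A\in\Delta\},
  \qquad
  G\defeq\operatorname{span}\{x^B:B\subseteq J\}.
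\]
Then $\dim U\ge r/(2m^k)$ and $\dim G=2^k$. Since $\Delta$ is closed under
subsets, $U$ is invariant under translations, and $gf\in\mathcal D$ for all
$g\in G$ and $f\in U$.

Let $\C'$ be spanned by $\C$ and words $w_1,\dots,w_j$, where $j\le D$, and let
$S\defeq\cov_k(\C')$. The subspace
\[
  U_0\defeq\Big\{f\in U:\ \sum_{x\in w_i}g(x)f(x)=0
  \text{ for all $i\le j$ and all }g\in G\Big\}
\]
has codimension at most $2^kD$ in $U$. For $f\in U_0$ and $g\in G$, the
function $gf$ sums to zero over every word of $\C'$.

Let $x_0\in S$, and choose $T\in\C'$ with $x_0\in T$ and $|T|\le k$. Assign
distinct indices $i(y)\in J$ to the points $y\in T\setminus\{x_0\}$. The
function
\[
  g(x)\defeq\prod_{y\in T\setminus\{x_0\}}(x+y)^{2^{i(y)}}
\]
lies in $G$, and $x_0$ is the only point of $T$ where it does not vanish.
Summing $gf$ over $T$ gives $f(x_0)=0$ for all $f\in U_0$. So $U_0$ vanishes on
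$S$, and the restriction of $U$ to $S$ has dimension at most $2^kD$.

Choose $\dim U$ points at which the evaluation functionals on $U$ are linearly
independent. Every translate of this set has the same property, and some
translate has at least $(|S|/n)\dim U$ points in $S$. Therefore
$|S|/n\le2^kD/\dim U\le1/8$.
\end{proof}

\begin{theorem}\label{th:affine}
There is an absolute constant $c_1$ with the following property. Let $\C$ be a
binary affine-invariant code of length $n=2^m$ and redundancy $r$, and suppose
that $t\defeq r\exp(-c_1(\ln n)^{3/4})\ge1$. Then $\PML(\C,p)\le1/n$ for all
$p\le t/n$.
\end{theorem}

\begin{proof}
For $k=\lceil40\sqrt{\ln n}\,\rceil$ we have
$16(2m)^k\le\exp(c'(\ln n)^{3/4})$ with an absolute constant $c'$. Let
$c_1\defeq c_0+c'$. The assumption $t\ge1$ gives $n\ge r\ge16(2m)^k$, so
Lemma~\ref{lem:resilient} applies. The code is transitive, and the result
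follows from Theorem~\ref{th:criterion}.
\end{proof}

A projective-invariant code can be decoded one affine chart at a time.

\begin{theorem}\label{th:projective}
There is an absolute constant $c\ge c_1$ with the following property. Let $\C$
be a binary projective-invariant code on $\PG(d,q)$, where $d\ge2$ and $q=2^s$,
with length $n$ and redundancy $r$. Suppose that
$t\defeq r\exp(-c(\ln n)^{3/4})\ge1$. Then
$\PML(\C,p)\le(d+1)/q^d\le4(\log_2n)/n$ for all $p\le t/n$.
\end{theorem}

\begin{proof}
Put $m\defeq ds$, so that $n/2\le2^m\le n$. For a hyperplane $\Pi$, let
$\mathcal D_\Pi$ be the space of all words of $\C^\perp$ that vanish on $\Pi$.
Its dimension $r'$ does not depend on $\Pi$.

The group $\operatorname{SL}_{d+1}(q)$ is generated by the $d(d+1)s$ elementary
matrices whose off-diagonal entry lies in a fixed basis of $\F_q$ over $\F_2$.
Each such matrix $\pi$ fixes a hyperplane pointwise, so the map
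$f\mapsto f+f\circ\pi$ on $\C^\perp$ has rank at most $r'$. The group is
transitive on points, so the common kernel of these maps consists of constant
functions. Hence $r-1\le d(d+1)s\,r'$. Since $t\ge1$ forces $r\ge2$, we get
$r'\ge r/(4m^2)$.

The stabilizer of $\Pi$ acts on the complement $\F_q^d$ of $\Pi$ as the full
affine group. If we identify $\F_q^d$ with $\F_{2^m}$, this group contains all
maps $x\mapsto ax+b$ with $a\ne0$. Thus $\mathcal D_\Pi$ is the dual of an
affine-invariant code of length $2^m$ and redundancy $r'$. That code contains
the restriction of every word of $\C$ to the complement of $\Pi$.

For large $c$ we have $r'\exp(-c_1(\ln2^m)^{3/4})\ge t$. By
Theorem~\ref{th:affine}, all transmitted bits outside $\Pi$ can then be
recovered, except with probability at most $2^{-m}$. The complements of the
$d+1$ coordinate hyperplanes cover all points, and the result follows.
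\end{proof}

The BSC controls all other symmetric channels at this level of accuracy.

\begin{corollary}\label{cor:bms}
Let $\C$ and $t\ge1$ be as in Theorem~\ref{th:affine} or
Theorem~\ref{th:projective}. The error bound of that theorem holds on every
binary-input memoryless symmetric channel of capacity at least $1-t/n$ bits,
even if the decoder is given only hard decisions.
\end{corollary}

\begin{proof}
Hard decisions, with ties broken at random, turn the channel into a BSC with
some crossover probability $p$. The binary entropy of $x$ is at least
$2\min\{x,1-x\}$ bits. Hence the conditional entropy of a uniform input bit,
given the original output, is at least $2p$ bits. Thus $2p\le t/n$.
\end{proof}

\begin{example}
The code whose parity checks are the hyperplanes of $\PG(d,q)$, $q=2^s$, has
redundancy $(d+1)^s+1$ and minimum distance $q+2$, see~\cite{AK,CKR}. For fixed
$d$ it corrects $q^{\log_2(d+1)-o(1)}$ random errors. For fixed
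$0<\alpha<1/2$, the Reed--Muller code of length $n=2^m$ and order
$\lfloor(1-\alpha)m\rfloor$ corrects $n^{h_2(\alpha)-o(1)}$ random errors,
where $h_2$ is the binary entropy in bits. By~\eqref{eq:converse}, both
exponents are optimal.
\end{example}

\subsection{Comparison with LP Decoding}

We return to $\C_{\PG(2,q)}$. The fundamental cone of a parity-check matrix
consists of all real vectors $\omega\ge0$ such that, on the support of each
row, no entry exceeds the sum of the others. Suppose that the errors occupy a
set $E$. LP decoding succeeds if
$\sum_{i\notin E}\omega_i-\sum_{i\in E}\omega_i$ is positive for every non-zero
$\omega$ in the cone, and fails if it is negative for some such
$\omega$~\cite{FWK}. The next lemma is essentially known, see~\cite{SW,VK}.

\begin{lemma}\label{lem:lp}
With the incidence matrix of $\PG(2,q)$, LP decoding corrects every pattern of
at most $q/2$ errors. With any parity-check matrix of $\C_{\PG(2,q)}$, it fails
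on every pattern of at least $q+1$ errors.
\end{lemma}

\begin{proof}
Adding the inequalities for the lines through a point $l$ gives
$\sum_i\omega_i\ge(q+2)\omega_l$, as in~\cite[Lemma~3.1]{SW}. So $q/2$
coordinates carry less than half of the total, which proves the first claim.

For the second claim, let $\omega$ equal $q$ on $E$ and $1$ elsewhere. (When
$E$ is a line, this is the pseudo-codeword of full support constructed
in~\cite{SW}.) Every non-zero word in the span of the lines has weight at least
$q+1$~\cite{AK}, so $\omega$ lies in the cone. Finally,
$\sum_{i\notin E}\omega_i-\sum_{i\in E}\omega_i=n-(q+1)|E|<0$.
\end{proof}

\begin{corollary}\label{cor:plane}
Fix $0<\alpha<2$, and use $\C_{\PG(2,q)}$ on the BSC with $np=q^\alpha$, where
$q=2^s\to\infty$. The ML block error probability tends to $0$ if
$\alpha<\log_23$, and to $1$ if $\alpha>\log_23$. The LP block error
probability, for the incidence matrix, tends to $0$ if $\alpha<1$, and to $1$
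if $\alpha>1$.
\end{corollary}

\begin{proof}
For ML decoding apply Theorem~\ref{th:projective} and~\eqref{eq:converse} with
$r=3^s+1$. For LP decoding apply Lemma~\ref{lem:lp}, noting that the number of
errors is $(1+o(1))q^\alpha$ with probability tending to $1$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For binary affine-invariant and projective-invariant codes whose redundancy is
at least a fixed power of the length, the number of correctable random errors
is $r^{1-o(1)}$. For the plane codes it exceeds the number corrected by LP
decoding by a factor $q^{\log_2(3/2)+o(1)}$, although their minimum
pseudo-weight equals their minimum distance.

Our constants are large, and the bounds say nothing at the lengths used in
practice. We have not proved that these codes achieve capacity in the strict
high-rate sense of~\cite{ASW}, which asks for reliable decoding up to
$nh_2(p)=(1-o(1))r$. Nor do we know a polynomial-time algorithm that corrects
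$q^{1+\varepsilon}$ random errors in $\C_{\PG(2,q)}$ for some fixed
$\varepsilon>0$.

\end{document}
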